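# On iterating the normal cone to a finite union of convex polyhedra

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49J52, 90C31, 37B15.

*Key words and phrases.* limiting normal cone, union of polyhedral cones, bipolar theorem, cellular automaton.

**Abstract**

Taking the limiting normal cone at the origin turns a finite union of convex polyhedral cones into another one, and for convex cones it amounts to polarity. The paper asks what becomes of the bipolar theorem when this operation is repeated. It is shown that the iterates of every such union are eventually periodic. In the plane the period is 1 or 2. In each dimension $n\ge3$ every positive integer occurs as a period, and already in $\mathbb R^3$ the period can be superpolynomial in the number of cones. The reason is that, for a family of cones over polygons, two steps of the iteration perform one step of the cellular automaton Rule 90. Every centrally symmetric periodic union in $\mathbb R^3$ consists of subspaces and cones over polygons. Eventual periodicity does not extend to algebraic sets: a quartic cone in $\mathbb R^6$ has pairwise distinct iterates. An application to iterated coderivatives concludes the paper.

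# 1 Introduction

In nonconvex variational analysis, the limiting normal cone of Mordukhovich takes over the work done by polarity in the convex theory (see [11], [12]). For a closed convex cone $\Lambda$, the normal cone $N_\Lambda(0)$ is the polar of $\Lambda$, and applying the construction once more gives back $\Lambda$. Convex duality rests largely on this bipolar theorem.

The simplest nonconvex sets are finite unions of convex polyhedra. Dontchev and Rockafellar [4] calculated the normal cone to the union arising from a polyhedral variational inequality. Henrion and Outrata [9] treated arbitrary unions, after reducing the problem to $N_\Lambda(0)$ for a finite union $\Lambda$ of polyhedral cones. A further method is due to Adam, Červinka and Pištěk [1]. The output of the formulae in [9] has the same form as their input. So one may apply them again and consider the sequence

$$\Lambda^{(0)}:=\Lambda,\qquad \Lambda^{(t+1)}:=N_{\Lambda^{(t)}}(0).$$

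The identity $\Lambda^{(2)}=\Lambda$ fails at once. For the complementarity angle $\Lambda=(\mathbb R_+\times\{0\})\cup(\{0\}\times\mathbb R_+)$, the cone $\Lambda^{(1)}$ consists of $\mathbb R^2_-$ and the two axes, while all later iterates consist of the two axes alone. One might still expect that the bipolar theorem holds after some initial steps. It is not even obvious, however, that the sequence ever repeats, since each step forms convex hulls and intersections, which could create new faces.

The aim of this paper is to determine the long-run behaviour of this sequence. To our knowledge the question has not been studied before. We prove the following.

- For every finite union of polyhedral cones, the sequence is eventually periodic. All even iterates can be described by the hyperplanes that describe $\Lambda$ (Theorem 4.5).
- For such unions, the possible periods are 1 and 2 if $n=2$, and all positive integers if $n\ge3$. For infinitely many $N$, some union of $N$ cones in $\mathbb R^3$ has period at least $\exp(c\sqrt N)$, with an absolute constant $c>0$ (Proposition 3.3, Theorems 5.2 and 5.3).
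- The periodic unions $\Lambda=-\Lambda$ in $\mathbb R^3$ are composed of subspaces and cones over polygons, which evolve by an explicit rule (Theorem 5.4).
- For the algebraic cone $\{z\in\mathbb C^3\,|\,z_1z_2^2\bar z_3=\bar z_2z_3^3\}$, no two iterates coincide (Theorem 6.2).

Several earlier ideas are related to ours. For irreducible complex projective varieties, duality by tangent hyperplanes is an involution [7]. Fuchs and Tabachnikov [6] obtain an involution on real polygonal curves by treating sides and exterior angles as independent data. For the normal cone, the angle is dictated by the two adjacent sides, and this dependence produces the long periods. Our Lemmas 4.1–4.3 are elementary polyhedral counterparts of the theorem of Drusvyatskiy, Ioffe and Lewis [5] on the local dimension of subdifferential graphs. Families of subspaces attached to a graph and dualized by orthogonal complement also underlie the derivatives of Gfrerer and Outrata [8]. The arithmetic estimate behind Theorem 5.3 is taken from Breuer and Shparlinski [3].

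The paper is organized as follows. Section 2 fixes the notation. Section 3 deals with three classes of cones whose iterates can be found directly. Section 4 proves eventual periodicity for $N$ arbitrary polyhedral cones, and Section 5 studies the periods. Section 6 is devoted to the algebraic example, and Section 7 to coderivatives and the Aubin property.

# 2 Preliminaries

For a closed set $\Lambda\subseteq\mathbb R^n$ and $x\in\Lambda$, we write $T_\Lambda(x)$ for the contingent cone and $\hat N_\Lambda(x):=T_\Lambda(x)^*$ for the Fréchet normal cone, the asterisk denoting the negative polar. The limiting normal cone $N_\Lambda(x)$ consists of the limits of Fréchet normals at points of $\Lambda$ tending to $x$. The convex conic hull is denoted by 'con', and $\pm K:=K\cup(-K)$.

If $\Lambda$ is a closed cone, then $\hat N_\Lambda$ is constant along open rays. Hence

$$\Lambda^\sharp:=N_\Lambda(0)=\operatorname{cl}\bigcup_{x\in\Lambda}\hat N_\Lambda(x).\tag{1}$$

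The operation $\sharp$ commutes with orthogonal maps and with Cartesian products [12, Prop. 6.41]. We call $\Lambda$ *symmetric* if $\Lambda=-\Lambda$, and *periodic* if $\Lambda^{(k)}=\Lambda$ for some $k\ge1$. The least such $k$ is its *period*.

Let $\mathcal U_n$ be the class of all unions $\Lambda=\bigcup_{i=1}^N\Lambda_i$ of convex polyhedral cones in $\mathbb R^n$, $N\ge1$. Such a set coincides with $x+T_\Lambda(x)$ around each of its points $x$, and

$$T_\Lambda(x)=\bigcup_{i:\,x\in\Lambda_i}T_{\Lambda_i}(x),\qquad \hat N_\Lambda(x)=\bigcap_{i:\,x\in\Lambda_i}\hat N_{\Lambda_i}(x).$$

Only finitely many cones occur here. So the closure in (1) is superfluous, and $\Lambda^\sharp\in\mathcal U_n$. We shall use the estimate [9, (1), (2)]

$$\Lambda^*\subseteq\Lambda^\sharp\subseteq\Lambda^*\cup\bigcup_{i=1}^N\operatorname{bd}\Lambda_i^*\tag{2}$$

and two simple observations.

**Lemma 2.1** *Let $O$ be an open set meeting $\Lambda\in\mathcal U_n$. Then, around some point of $\Lambda\cap O$, the set $\Lambda$ coincides with the span of one of its components.*

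**Proof.** Among the components meeting $O$, let $\Lambda_1$ have the largest dimension, and put $V:=\operatorname{span}\Lambda_1$. The span of any other component meeting $O$ either lies in $V$ or meets $V$ in a proper subspace of $V$. Any point of $O\cap\operatorname{ri}\Lambda_1$ outside these proper subspaces will do. ■

**Lemma 2.2** *Let $A,B\in\mathcal U_n$. Assume that every element of $A^\sharp$ is a Fréchet normal to $A$ at a point outside $B$, and likewise with $A$ and $B$ exchanged. Then $(A\cup B)^\sharp=A^\sharp\cup B^\sharp$.*

**Proof.** One has $\hat N_{A\cup B}(x)\subseteq\hat N_A(x)$ for $x\in A$, with equality if $x\notin B$. The same holds for $B$. Now apply (1). ■

# 3 Special Cases

## 3.1 Subspaces

Apart from convex cones, the bipolar theorem holds for unions of subspaces. The case of vectors with a bounded number of nonzero entries is contained in [2].

**Proposition 3.1** *Let $\Lambda=\bigcup_iL_i$ be a finite union of subspaces, none containing another. Then $\Lambda^\sharp=\bigcup_iL_i^\perp$ and $\Lambda^{(2)}=\Lambda$.*

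**Proof.** For $x\in L_i$ one has $\hat N_\Lambda(x)\subseteq L_i^\perp$. Equality holds if $x$ lies in no other $L_j$, and such points exist. The $L_i^\perp$ satisfy the assumption again. ■

## 3.2 Cones in the Plane

The following lemma is valid in any dimension.

**Lemma 3.2** *If $\Lambda\in\mathcal U_n$ and $\Lambda^{(1)}$ is not convex, then $\Lambda^{(3)}$ has empty interior. In particular, this is so for all iterates of a nonconvex periodic cone in $\mathcal U_n$.*

**Proof.** The set $\Lambda^{(1)}\setminus\Lambda^*$ is nonempty, and by (2) it has no interior. By Lemma 2.1, $\Lambda^{(1)}$ coincides with a proper subspace around some point. So $\Lambda^{(2)}$ contains a line, and its polar lies in a hyperplane. By (2), $\Lambda^{(3)}$ has no interior. For the second statement, note that no iterate of a nonconvex periodic cone is convex, because $\sharp$ preserves convexity. ■

**Proposition 3.3** *If $\Lambda\in\mathcal U_2$, then $\Lambda^{(4)}$ is convex or a union of lines. Consequently, $\Lambda^{(6)}=\Lambda^{(4)}$.*

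**Proof.** We may assume that $\Lambda^{(2)}$, and hence $\Lambda^{(1)}$, is nonconvex. Then $\Lambda^{(3)}$ and $\Lambda^{(4)}$ have no interior, so $\Lambda^{(3)}$ is a nonempty finite union of rays. Each ray contributes its normal line to $\Lambda^{(4)}$. The polar of $\Lambda^{(3)}$ has no interior either, so each of its elements is orthogonal to one of the rays. Thus $\Lambda^{(4)}$ is the union of the normal lines, and Proposition 3.1 applies. ■

## 3.3 Polygons

Let $m\ge3$, with indices taken modulo $m$. A *polygon* is a sequence $p=(p_1,\dots,p_m)$ in $\mathbb R^3$ such that

$$d_i:=\det(p_{i-1},p_i,p_{i+1})\ne0\qquad(i=1,\dots,m).$$

The lines $\mathbb Rp_i$ and $\mathbb Rp_{i+1}$ divide their plane into two double sectors. A sign vector $s\in\{-1,1\}^m$ selects one of them for each $i$ and defines the *polygonal cone*

$$\Lambda(p,s):=\bigcup_{i=1}^m\Sigma_i,\qquad\Sigma_i:=\pm\operatorname{con}\{p_i,s_ip_{i+1}\}.$$

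Put $q_i:=p_i\times p_{i+1}$. Then

$$\langle q_{i-1},p_{i+1}\rangle=\langle q_i,p_{i-1}\rangle=d_i,\qquad q_{i-1}\times q_i=d_ip_i.\tag{3}$$

It follows that $\det(q_{i-1},q_i,q_{i+1})=d_id_{i+1}$, so $q$ is a polygon too.

**Lemma 3.4** *If a symmetric cone $\Lambda$ coincides with $\Sigma_{i-1}\cup\Sigma_i$ around $p_i$, then*

$$\hat N_\Lambda(p_i)\cup\hat N_\Lambda(-p_i)=\pm\operatorname{con}\{q_{i-1},s_{i-1}s_iq_i\}.$$

**Proof.** The cone $T_\Lambda(p_i)$ is the union of the halfplanes $\mathbb Rp_i+\mathbb R_+s_{i-1}p_{i-1}$ and $\mathbb Rp_i+\mathbb R_+s_ip_{i+1}$. A vector orthogonal to $p_i$ has the form $\xi q_{i-1}+\eta q_i$. By (3), it is polar to both halfplanes if and only if $\eta s_{i-1}d_i\le0$ and $\xi s_id_i\le0$. Finally, $\hat N_\Lambda(-p_i)=-\hat N_\Lambda(p_i)$. ■

We say that $p$ is in *general position* if $\langle q_i,p_j\rangle\ne0$ for $j\ne i,i+1$. By (3), $q$ is then in general position as well. Moreover, the planes $q_i^\perp$ are then distinct, so $\Lambda(p,s)$ determines $s$.

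**Proposition 3.5** *If $p$ is in general position, then*

$$\begin{aligned}\Lambda(p,s)^{(1)}&=\Lambda(q,s'),& s_i'&:=s_is_{i+1},\\ \Lambda(p,s)^{(2)}&=\Lambda(p,s''),& s''_i&:=\operatorname{sgn}(d_id_{i+1})\,s_{i-1}s_{i+1}.\end{aligned}$$

*Every element of $\Lambda(p,s)^{(1)}$ is a Fréchet normal at one of the points $\pm p_i$.*

**Proof.** Lemma 3.4 applies at every $p_i$, and the resulting double sectors make up $\Lambda(q,s')$. Any point of $\Sigma_i$ off the two bounding lines has its Fréchet normals in $\mathbb Rq_i\subseteq\Lambda(q,s')$. The origin contributes only zero, because $\Lambda(p,s)$ is symmetric and spans $\mathbb R^3$. This proves the first formula and the last statement. Applying the first formula to $(q,s')$ and using (3), we obtain the double sectors $\pm\operatorname{con}\{d_ip_i,\ s'_{i-1}s'_id_{i+1}p_{i+1}\}$. This is the second formula. ■

For our examples we take the *standard polygon* $p_i:=(1,i,i^2)$, $i=1,\dots,m$. It is in general position, and all $d_i$ are positive. For $b\in\mathbb F_2^m$, let $C(b):=\Lambda(p,s)$ with $s_i:=(-1)^{b_i}$. Proposition 3.5 becomes

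$$C(b)^{(2)}=C(Rb),\qquad (Rb)_i:=b_{i-1}+b_{i+1}\pmod 2.\tag{4}$$

The map $R$ is the cellular automaton known as Rule 90 (see [10]).

Each $q_i$ is a nonzero multiple of a vector $(ij,-i-j,1)$ with $i,j>0$. Therefore

$$\langle p_i,p_j\rangle\ne0,\qquad\langle q_i,q_j\rangle\neq0\qquad\text{for all }i,j.\tag{5}$$

The even iterates of $C(b)$ lie in $\bigcup_jq_j^\perp$ and the odd ones in $\bigcup_jp_j^\perp$. By (5), no odd iterate contains a point $p_i$, and no even iterate contains a point $q_i$. In particular, if $b$ has period $k$ under $R$, then $C(b)$ has period $2k$.

**Example 3.6** *For $m=5$, Rule 90 has the cycle*

$$(1,0,0,1,0)\mapsto(0,1,1,0,0)\mapsto(1,1,1,1,0)\mapsto(1,0,0,1,0).$$

*So there is a union of ten two-dimensional cones in $\mathbb R^3$ with period 6. None of its iterates satisfies the bipolar theorem.*

# 4 The Case of $N$ Polyhedral Cones

Now let $\Lambda=\bigcup_{i=1}^N\Lambda_i\in\mathcal U_n$ be arbitrary. Although the iterates may move for a long time, we shall see that they move within a fixed finite family of subspaces.

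We say that a pair $(y,v)$ with $y\in\Lambda$ and $v\in\hat N_\Lambda(y)$ *exposes* the subspace $V$ if

$$T_\Lambda(y)\cap v^\perp=V.$$

Since $\Lambda$ is a cone, $T_\Lambda(y)$ contains $y$ and $-y$, and so $(y,v)\in V\times V^\perp$. The family of all exposed subspaces is denoted by $\mathcal S(\Lambda)$.

**Lemma 4.1** *If $(y,v)$ exposes $V$, then $v'\in\hat N_\Lambda(y')$ for all $(y',v')\in V\times V^\perp$ close to $(y,v)$.*

**Proof.** The cone $T:=T_\Lambda(y)$ is a finite union of finitely generated cones. Each generator $g$ either lies in $V$ or satisfies $\langle v,g\rangle<0$. Hence $v'\in T^*$ for all $v'\in V^\perp$ close to $v$. For such $v'$, the function $\langle v',\cdot\rangle$ attains its maximum over $y+T$ at every point of $y+V=V$. It remains to recall that $\Lambda$ coincides with $y+T$ around $y$. ■

**Lemma 4.2** *If $v\in\hat N_\Lambda(x)$, then there is some $y\in\Lambda$ such that $(y,v)$ exposes a subspace containing $x$.*

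**Proof.** The cone $K:=T_\Lambda(x)\cap v^\perp$ is the union of the polyhedral cones $T_{\Lambda_i}(x)\cap v^\perp$ with $x\in\Lambda_i$, and each of these contains $x$. Let $O$ be an open ball around zero such that $\Lambda$ and $x+T_\Lambda(x)$ agree on $x+O$. By Lemma 2.1, around some $h\in K\cap O$ the cone $K$ coincides with a subspace $V$ containing $x$. The point $y:=x+h$ maximizes $\langle v,\cdot\rangle$ over $x+T_\Lambda(x)$, whence $v\in\hat N_\Lambda(y)$. Moreover, $T_\Lambda(y)\cap v^\perp=T_K(h)=V$. ■

**Lemma 4.3** *Let $\mathcal F$ be a finite family of subspaces such that*

$$\operatorname{gph}\hat N_\Lambda\subseteq\bigcup_{W\in\mathcal F}W\times W^\perp.\tag{6}$$

*Then $\mathcal S(\Lambda)\subseteq\mathcal F$. In particular, every exposed subspace is the span of a face of some $\Lambda_i$, and $\mathcal S(\Lambda)$ is finite.*

**Proof.** Let $V\in\mathcal S(\Lambda)$. By Lemma 4.1, a nonempty open subset of $V\times V^\perp$ is covered by the finitely many subspaces in (6). One of them must contain $V\times V^\perp$, which forces $V=W$.

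If $x$ lies in the relative interior of a face $F$ of $\Lambda_i$, then $\hat N_\Lambda(x)\subseteq F^\perp$. So the spans of the faces satisfy (6). ■

**Proposition 4.4** *For every $\Lambda\in\mathcal U_n$ the following hold.*

*(a) For each $v\in\Lambda^\sharp$ there is some $V\in\mathcal S(\Lambda)$ such that $v\in V^\perp$ and $\Lambda^\sharp$ contains a neighbourhood of $v$ in $V^\perp$.*

*(b) $\mathcal S(\Lambda^\sharp)\subseteq\{V^\perp\,|\,V\in\mathcal S(\Lambda)\}$. If $\Lambda$ is periodic, then equality holds.*

**Proof.** Statement (a) follows from (1) and Lemmas 4.2 and 4.1.

Let $u\in\hat N_{\Lambda^\sharp}(v)$, and choose $V$ as in (a). Then $V^\perp\subseteq T_{\Lambda^\sharp}(v)$, and so $(v,u)\in V^\perp\times V$. Thus the complements of the members of $\mathcal S(\Lambda)$ satisfy (6) for the cone $\Lambda^\sharp$, and Lemma 4.3 yields the inclusion in (b). Consequently, the cardinality of $\mathcal S(\Lambda^{(t)})$ does not increase with $t$. For periodic $\Lambda$ it is constant. ■

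Let $c_1,\dots,c_h$ be all the vectors occurring in descriptions of the $\Lambda_i$ by inequalities $\langle c_j,x\rangle\le0$. A *cell* is a nonempty set obtained by prescribing the sign ($+$, $-$ or $0$) of every $\langle c_j,x\rangle$. The number $f$ of cells is at most $3^h$, and it is $O(h^{n-1})$ for fixed $n$.

**Theorem 4.5** *For every $\Lambda\in\mathcal U_n$, all iterates $\Lambda^{(2k)}$ are unions of cells. Hence $\Lambda^{(t)}=\Lambda^{(t')}$ for some $0\le t<t'\le2^{f+1}$, and the sequence of iterates is eventually periodic.*

**Proof.** The first statement is clear for $k=0$. Let $k\ge1$, let $Z$ be a cell and let $x\in Z\cap\Lambda^{(2k)}$. We apply Proposition 4.4(a) to $\Lambda^{(2k-1)}$, and then part (b) $2k-1$ times. This provides some $V\in\mathcal S(\Lambda)$ such that $x\in V$ and $\Lambda^{(2k)}$ contains a neighbourhood of $x$ in $V$.

By Lemma 4.3, $V$ is the span of a face of some $\Lambda_i$. So it is defined by some of the equations $\langle c_j,\cdot\rangle=0$, and therefore $Z\subseteq V$. We infer that $Z\cap\Lambda^{(2k)}$ is open in $Z$. It is also closed in $Z$, and $Z$ is convex. Hence $Z\subseteq\Lambda^{(2k)}$.

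There are only $2^f$ unions of cells, so two of the cones $\Lambda^{(2k)}$ with $0\le k\le2^f$ coincide. ■

# 5 The Possible Periods

## 5.1 Arbitrary Periods

We need the familiar fact that Rule 90 can be solved sideways.

**Lemma 5.1** *Let $a:\mathbb Z\to\mathbb F_2$ have least period $k$. Then, for some $m\ge3$, there is a vector $b\in\mathbb F_2^m$ of period $k$ under $R$ such that $(R^tb)_1=a(t)$ and $(R^tb)_2=0$ for all $t\ge0$.*

**Proof.** Define $k$-periodic sequences $a_1:=a$, $a_2:=0$ and

$$a_{i+1}(t):=a_i(t+1)+a_{i-1}(t).$$

The map $(a_{i-1},a_i)\mapsto(a_i,a_{i+1})$ is a bijection of the finite set of pairs of $k$-periodic sequences. Hence there is some $m\ge3$ with $a_{i+m}=a_i$ for all $i$. Put $b_i:=a_i(0)$. The recursion says that $(R^tb)_i=a_i(t)$. So $R^kb=b$, and a smaller period of $b$ would be a period of $a$. ■

**Theorem 5.2** *If $n\ge3$, then every positive integer is the period of a symmetric cone in $\mathcal U_n$.*

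**Proof.** Given $k\ge1$, choose $b$ of period $k$ by Lemma 5.1, and put

$$K_t:=\begin{cases}C(b)^{(t)}\times\{0\}&\text{for even }t,\\ C(b)^{(t)}\times\mathbb R^{n-3}&\text{for odd }t.\end{cases}$$

Then $K_t^\sharp=K_{t+1}$, and $K_0$ has period $2k$. This settles even periods.

Now let $k$ be odd. By Proposition 3.5, all elements of $K_t^\sharp$ are Fréchet normals at the points $(\pm p_i,0)$ if $t$ is even, and at the points $(\pm q_i,0)$ if $t$ is odd. By (5), these points lie outside $K_{t'}$ whenever $t'-t$ is odd. Lemma 2.2 therefore yields

$$(K_0\cup K_k)^{(t)}=K_t\cup K_{t+k}\qquad(t\ge0).$$

So $K_0\cup K_k$ recurs after $k$ steps. If it recurs after $j$ steps, then $K_{2j}\cup K_{2j+k}=K_0\cup K_k$. By (5), no plane $q_i^\perp$ equals a plane $p_l^\perp$. Comparing the two-dimensional parts of both sides within the planes $q_i^\perp\times\{0\}$, we find $K_{2j}=K_0$. Thus $k$ divides $j$. ■

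On binary vectors, the Ducci map is given by $(\Delta b)_i:=b_i+b_{i+1}\pmod2$. Let $P(m)$ be the eventual period of $(0,\dots,0,1)\in\mathbb F_2^m$ under $\Delta$. It is shown in [3, Section 3] that $P(m)\ge\exp(c_0\sqrt m)$ for all large powers $m$ of 3, with a constant $c_0>0$.

**Theorem 5.3** *For every $m\ge3$, some union of $2m$ two-dimensional polyhedral cones in $\mathbb R^3$ is periodic with period at least $P(m)/m$. In particular, there is a constant $c>0$ such that, for infinitely many $N$, some union of $N$ such cones has period at least $\exp(c\sqrt N)$.*

**Proof.** The map $R$ is the composition of $\Delta^2$ with a cyclic shift, and shifts commute with $\Delta$. Hence $R^m=\Delta^{2m}$. Let $k$ be the eventual period of $(0,\dots,0,1)$ under $R$, and let $b$ be a periodic point of this orbit. Then $P(m)$ divides $2mk$, and $C(b)$ has period $2k\ge P(m)/m$. ■

For instance, the value of $P(101)$ tabulated in [3] shows that a union of 202 cones in $\mathbb R^3$ can have a period exceeding $3\cdot10^{14}$.

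## 5.2 Symmetric Cones in Three Dimensions

The next result shows that, for symmetric cones in $\mathbb R^3$, polygons are the only source of periods larger than 2.

**Theorem 5.4** *Let $\Lambda\in\mathcal U_3$ be symmetric and periodic, $\Lambda\neq\{0\},\mathbb R^3$. Then $\Lambda$ is a finite union of lines, planes and polygonal cones, and its iterates can be calculated componentwise. In each step, lines and planes are replaced by their orthogonal complements, and $\Lambda(p,s)$ is replaced by $\Lambda(q,s')$ with $s'_i=s_is_{i+1}$.*

**Proof.** A symmetric convex cone is a subspace, so let $\Lambda$ be nonconvex. Let $K$ be any of its iterates. By Lemma 3.2, neither $K$ nor $K^\sharp$ has interior points. By Lemma 4.1, $\mathcal S(K)$ then consists of lines and planes. The exposed planes are those containing a two-dimensional part of $K$. We call the exposed lines *corners*.

Let $(x,v)$ expose a corner. Then $x\ne0$, since otherwise symmetry would give $K\subseteq v^\perp$, and $K$ would be a line. The cone $T_K(x)$ is the union of $\mathbb Rx$ and of $r\ge0$ halfplanes bounded by this line. We call $r$ the *degree* of the corner. Off the line, $\langle v,\cdot\rangle$ is negative on these halfplanes, so no two of them are opposite. Consequently, the set $\hat N_K(x)\cup\hat N_K(-x)$ is

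- the whole plane $x^\perp$, if $r\le1$;
- a double sector in $x^\perp$, bounded by the normal lines of two exposed planes, if $r\ge2$.

By Lemma 4.2, $K^\sharp$ is the union of these sets, one for each corner, and of the normal lines of the exposed planes. As $\Lambda$ is periodic, every iterate has this form: it consists of lines, planes and double sectors, and its two-dimensional pieces span distinct planes.

By the equality in Proposition 4.4(b), the normal line of each exposed plane of $K$ is a corner of $K^\sharp$. This has two consequences. First, in every iterate the bounding lines of all double sectors are corners. Second, no corner has degree one. Indeed, let $\mathbb Rx$ have degree one, with its halfplane lying in the exposed plane $V$. Then $K^\sharp$ contains the plane $x^\perp$, which passes through the corner $V^\perp$. This gives two opposite halfplanes at a corner, a contradiction.

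Let $\ell_t$ be the number of double sectors of $\Lambda^{(t)}$. Every halfplane at a corner comes from a double sector bounded by that corner. So the degrees of the corners of $\Lambda^{(t)}$ add up to $2\ell_t$. On the other hand, $\ell_{t+1}$ is the number of corners of $\Lambda^{(t)}$ of degree at least two. It follows that $\ell_{t+1}\le\ell_t$. Periodicity forces equality, and so every corner has degree zero or two.

Thus the double sectors form closed chains. Since they span distinct planes, each chain is a polygonal cone $\Lambda(p,s)$. Lemma 3.4 applies at each of its vertices and turns it into $\Lambda(q,s')$. What remains of $K$ are whole planes and corners of degree zero, and these contribute their orthogonal complements to $K^\sharp$. The normal lines of the whole planes bound no double sector, so they are corners of $K^\sharp$ of degree zero. Hence the new components are exactly those of the above decomposition of $K^\sharp$, and the argument can be repeated. ■

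# 6 An Algebraic Cone without Period

The iterates of a semialgebraic cone are semialgebraic, and in view of projective biduality one might expect Theorem 4.5 to extend to them. We show that it does not. Identify $\mathbb R^6$ with $\mathbb C^3$, with the scalar product $\operatorname{Re}\sum_jz_j\bar w_j$, and consider the cone

$$\Omega:=\{z\in\mathbb C^3\,|\,z_1z_2^2\bar z_3=\bar z_2z_3^3\}.$$

We first reduce the problem to two dimensions. The reduction is modelled on the Horn–Kapranov parametrization of discriminants [7, Chapter 9].

Let $\mathbb T:=(\mathbb C\setminus\{0\})^3$, with coordinatewise multiplication. The map

$$\chi:\mathbb T\to\mathbb R\times(\mathbb R/2\pi\mathbb Z),\qquad\chi(z):=\Big(\log\Big|\frac{z_1z_2}{z_3^2}\Big|,\ \arg\frac{z_1z_2^3}{z_3^4}\Big),$$

is a surjective homomorphism and a submersion. Its kernel $G$ equals $\Omega\cap\mathbb T$ and contains all nonzero complex scalars. The cone $\Omega$ is invariant under $G$ and under complex conjugation. Multiplying a cone by $g\in G$ multiplies its normals by $1/\bar g\in G$. So all iterates of $\Omega$ have both invariances. Put

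$$E_t:=\chi(\Omega^{(t)}\cap\mathbb T),\qquad\text{so that}\qquad\Omega^{(t)}\cap\mathbb T=\chi^{-1}(E_t),\quad E_0=\{0\}.$$

For $\lambda\in\mathbb R^2$ and $\varphi\in\mathbb R/\pi\mathbb Z$, define

$$\beta(\lambda):=(\lambda_1-\mathrm i\lambda_2,\ \lambda_1-3\mathrm i\lambda_2,\ -2\lambda_1+4\mathrm i\lambda_2),\qquad\gamma(\varphi):=\chi(\beta(\cos\varphi,\sin\varphi)).$$

If $\lambda\ne0$, then no coordinate of $\beta(\lambda)$ vanishes. We call $\varphi$ a *normal direction* of $E_t$ at $e$ if $N_{E_t}(e)$ contains a nonzero multiple of $(\cos\varphi,\sin\varphi)$.

**Lemma 6.1** *All $E_t$ are nonempty and compact, and*

$$E_{t+1}=\{\gamma(\varphi)-e\,|\,e\in E_t,\ \varphi\text{ is a normal direction of }E_t\text{ at }e\}.$$

**Proof.** Assume that $E_t$ is nonempty and compact, and put $K:=\Omega^{(t)}$. We determine the Fréchet normals $w\in\hat N_K(z)$ which belong to $\mathbb T$. Differentiation gives

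$$\langle\lambda,\nabla\chi(z)h\rangle=\operatorname{Re}\sum_j\beta_j(\lambda)h_j/z_j.$$

Let $z\in K\cap\mathbb T$. By the rule for preimages under submersions [12, Exercise 6.7], $w\in\hat N_K(z)$ if and only if

$$z_j\bar w_j=\beta_j(\lambda)\qquad(j=1,2,3)\tag{7}$$

for some $\lambda\in\hat N_{E_t}(\chi(z))$. Here $w\in\mathbb T$ exactly if $\lambda\ne0$, and then $\chi(\bar w)=\chi(\beta(\lambda))-\chi(z)$.

Next, let $z\in K\setminus\mathbb T$, $z\ne0$. A Fréchet normal $w$ is orthogonal to the orbit $Gz$. This means that $\operatorname{Re}\sum_j\xi_jz_j\bar w_j=0$ for all $\xi\in\ker\nabla\chi(1,1,1)$. So (7) holds for some $\lambda\in\mathbb R^2$. Since one $z_j$ vanishes, $\lambda=0$. Since another one does not, $w\notin\mathbb T$.

Finally, $K$ is symmetric, so a Fréchet normal at the origin is orthogonal to $K$. It is therefore a Fréchet normal at the points of $K\cap\mathbb T$ as well.

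The union of all Fréchet normal cones to $K$ is invariant under $G$ and conjugation, and $\chi$ is continuous and open. By (1), $E_{t+1}$ is thus the closure of the set of points $\gamma(\varphi)-e$ arising from nonzero Fréchet normals to $E_t$. By compactness of $E_t$, this closure is the asserted set, and it is compact. It is nonempty because $(1,0)$ is normal to $E_t$ at a point with maximal first coordinate. ■

A direct calculation shows that

$$\gamma_1(\varphi)=\frac12\log\frac{1+8\sin^2\varphi}{16(1+3\sin^2\varphi)^2},\qquad\gamma'(\varphi)=\kappa(\varphi)\,(\sin\varphi,-\cos\varphi),\tag{8}$$

where

$$\kappa(\varphi):=\frac{2\cos\varphi\,(1-12\sin^2\varphi)}{(1+8\sin^2\varphi)(1+3\sin^2\varphi)}.$$

Modulo $\pi$, the function $\kappa$ has three zeros, all simple: $\pi/2$, $\omega$ and $-\omega$, where $\omega:=\arcsin(1/\sqrt{12})$. They give three cusps of $\gamma$. The function $\gamma_1$ attains its minimum $\log(3/16)$ only at $\pi/2$, and its maximum $-\frac12\log15$ only at $\pm\omega$. Since $\gamma_2(0)=\gamma_2(\pi/2)=0$, we get

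$$\gamma(\pm\omega)-\gamma(\pi/2)=(\delta,\mp\alpha),\qquad\delta:=\log\frac{16}{3\sqrt{15}}>0,\quad\alpha:=\int_0^\omega\kappa(\varphi)\cos\varphi\,d\varphi.\tag{9}$$

The number $\alpha/\pi$ is irrational. Indeed, $0<\alpha\le2\omega<\pi/2$, because $0\le\kappa\le2$ on $[0,\omega]$. Further, $\beta(\sqrt{11},-1)$ is $\mathrm i$ times a vector with coordinates in $\mathbb Q(\sqrt{-11})$. So $\alpha$ is the argument of some $\zeta$ in this field, and $\exp(2\mathrm i\alpha)=\zeta/\bar\zeta$ belongs to it too. The only roots of unity in $\mathbb Q(\sqrt{-11})$ are $1$ and $-1$, and these are excluded by the bounds on $\alpha$.

**Theorem 6.2** *For all $k\ge0$,*

$$\max\Big\{\frac{|z_1z_2|}{|z_3|^2}\ \Big|\ z\in\Omega^{(2k)}\cap\mathbb T\Big\}=\Big(\frac{16}{3\sqrt{15}}\Big)^k.$$

*Consequently, the iterates of $\Omega$ are pairwise distinct.*

**Proof.** By Lemma 6.1, every $e\in E_t$ has a representation

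$$(-1)^te=\sum_{0\le j<t,\ j\text{ odd}}\gamma(\varphi_j)-\sum_{0\le j<t,\ j\text{ even}}\gamma(\varphi_j).\tag{10}$$

So the first coordinate is at most $k\delta$ on $E_{2k}$. Put $\psi_j:=\pi/2$ for even $j$ and $\psi_j:=-\omega$ for odd $j$, and define

$$e_0:=0,\qquad e_{t+1}:=\gamma(\psi_t)-e_t.$$

By (9), $e_{2k}=k(\delta,\alpha)$. It suffices to show that $e_t\in E_t$ for all $t$.

Observe first that $\varphi_j=\psi_j$ is the only way of writing $e_t$ in the form (10). Indeed, this choice maximizes the first coordinate of the right-hand side. So any representation has $\varphi_j=\pi/2$ for even $j$ and $\varphi_j\in\{\omega,-\omega\}$ for odd $j$. If $\omega$ occurs $l$ times, the second coordinate changes by $-2l\alpha$. This vanishes modulo $2\pi$ only for $l=0$.

We prove the following statements by induction on $t$.

(i) $e_t\in E_t$, and $\hat N_{E_t}(e_t)$ contains a closed halfplane.

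(ii) If $t\ge1$, then the normal directions of $E_t$ at points $e\ne e_t$ tend to $\psi_{t-1}$ as $e\to e_t$.

For $t=0$ this is trivial. Assume (i) and (ii) for some $t$. By (i), every $\varphi$ is a normal direction at $e_t$. So $E_{t+1}$ contains the whole curve $\gamma(\cdot)-e_t$, and in particular the point $e_{t+1}$.

Conversely, let $\gamma(\varphi^\nu)-e^\nu\to e_{t+1}$, where $\varphi^\nu$ is a normal direction of $E_t$ at $e^\nu$. Compactness and the uniqueness of the representation (10) of $e_{t+1}$ imply that $\varphi^\nu\to\psi_t$ and $e^\nu\to e_t$. We claim that $e^\nu=e_t$ for large $\nu$. For $t=0$ this is clear. For $t\ge1$ it follows from (ii), because $\psi_t\ne\psi_{t-1}$.

Hence, around $e_{t+1}$, the set $E_{t+1}$ coincides with an arbitrarily short arc of $\gamma(\cdot)-e_t$ centred at the parameter $\psi_t$. By (8),

$$\gamma(\varphi)-\gamma(\psi_t)=\tfrac12\kappa'(\psi_t)(\varphi-\psi_t)^2(\sin\psi_t,-\cos\psi_t)+O(|\varphi-\psi_t|^3),\qquad\kappa'(\psi_t)\ne0.$$

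So the contingent cone to $E_{t+1}$ at $e_{t+1}$ is a ray, which proves (i) for $t+1$. At any other point $\gamma(\varphi)-e_t$ of the arc, Fréchet normals are orthogonal to $\gamma'(\varphi)\ne0$. By (8), they are multiples of $(\cos\varphi,\sin\varphi)$. Passing to limiting normals, we obtain (ii) for $t+1$.

This proves the formula. If two iterates were equal, there would be only finitely many iterates, and the maxima would be bounded. ■

Theorem 6.2 leaves open whether such an example exists in dimensions three to five.

# 7 An Application

Let $\Gamma:\mathbb R^k\rightrightarrows\mathbb R^l$ be a multifunction whose graph is a finite union of convex polyhedra. Its coderivative at $(\bar x,\bar y)\in\operatorname{gph}\Gamma$ is defined by

$$D^*\Gamma(\bar x,\bar y)(y^*):=\{x^*\,|\,(x^*,-y^*)\in N_{\operatorname{gph}\Gamma}(\bar x,\bar y)\}.$$

Let $H_0$ be the multifunction with graph $\Lambda:=T_{\operatorname{gph}\Gamma}(\bar x,\bar y)$, and put $H_{t+1}:=D^*H_t(0,0)$. Then $H_1=D^*\Gamma(\bar x,\bar y)$.

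The coderivative generalizes the adjoint of a linear map. If $\Lambda$ is convex, then $\operatorname{gph}H_2=-\operatorname{gph}H_0$, so that taking the adjoint twice does not affect stability. For nonconvex graphs we obtain the following picture.

**Proposition 7.1** *(a) For every $\Gamma$ as above, the sequence $(H_t)$ is eventually periodic. So is the truth value of the statement that $H_t$ has the Aubin property around the origin.*

*(b) For every periodic sequence $a:\mathbb Z\to\{0,1\}$ there is such a multifunction $\Gamma:\mathbb R\rightrightarrows\mathbb R^2$, with $(\bar x,\bar y)=(0,0)$, for which $H_{2t}$ has the Aubin property around the origin if and only if $a(t)=1$.*

**Proof.** The graph of $H_{t+1}$ is the image of $(\operatorname{gph}H_t)^\sharp$ under the orthogonal map $(u,v)\mapsto(-v,u)$. Applying such a map twice gives $-I$. Hence $\operatorname{gph}H_{2t}=(-1)^t\Lambda^{(2t)}$, and (a) follows from Theorem 4.5.

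For (b), take $b$ from Lemma 5.1 and the standard polygon $p$. Choose $\eta>0$ such that the vector $w:=q_1+\eta q_2\in p_2^\perp$ lies in no plane $p_j^\perp$ with $j\ne2$. Use orthonormal coordinates in $\mathbb R^3=\mathbb R\times\mathbb R^2$ in which $w$ spans the first axis, and put $\operatorname{gph}\Gamma:=C(b)$. By (4) and symmetry, $\operatorname{gph}H_{2t}=C(R^tb)$.

By the Mordukhovich criterion [12, Theorem 9.40], $H_{2t}$ has the Aubin property around the origin if and only if $w\notin C(R^tb)^\sharp$. By Proposition 3.5 and Lemma 5.1, the double sector of $C(R^tb)^\sharp$ in the plane $p_2^\perp$ is

$$\pm\operatorname{con}\{q_1,(-1)^{a(t)}q_2\},$$

and the other double sectors miss $w$. This one misses $w$ exactly if $a(t)=1$. ■
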